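# THE COMPLEXITY OF TRACING IN EXTENSIVE TWO-PERSON GAMES WITH PERFECT INFORMATION

Claude

*Autonomous unpublished manuscript*

This paper studies the sequence form algorithm of von Stengel, van den Elzen, and Talman on games with perfect information, which backward induction solves in linear time. Even without chance moves, it is PSPACE-complete to decide if the algorithm finds the backward induction outcome. The number of pivoting steps can be exponential when no play has more than four moves. For any given $\varepsilon>0$, the games constructed work simultaneously for all starting vectors that give each choice probability at least $\varepsilon$. If one chance move is allowed, then finding an exact solution of the tracing conditions for a fixed interior value of the homotopy parameter is PPAD-complete. All constructions use payoffs with polynomially many digits.

**Keywords:** Backward induction, computational complexity, perfect information, reputation, sequence form, tracing procedure.

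## 1. Introduction

Von Stengel, van den Elzen, and Talman (2002) compute a normal form perfect equilibrium of an extensive two-person game by following a piecewise linear path from a completely mixed starting vector. Their method, which we call the *tracing algorithm*, carries out the linear tracing procedure of Harsanyi and Selten (1988) for the normal form, while working only with the much smaller sequence form. We ask what it does on games with perfect information. Is the path short, and can one tell if it leads to the backward induction outcome?

Both answers are negative. We show that the algorithm can take $3^n$ steps on a tree with $9n+1$ leaves and depth four (Theorem 3.2). Our main result is that deciding if it finds the backward induction outcome is PSPACE-complete, even if there are no chance moves and backward induction meets no ties (Theorem 5.2). Neither result depends on how degeneracy is resolved. Moreover, the game is constructed before the starting vector is chosen, knowing only a lower bound $\varepsilon$ on its choice probabilities. This bound may be exponentially small, so a uniformly random start does not help. Some restriction on the starting vector is necessary (Proposition 5.3).

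The closest earlier result is due to Goldberg, Papadimitriou, and Savani (2013). They proved that the equilibrium selected by the tracing procedure, and by the algorithm of van den Elzen and Talman (1991), is PSPACE-complete to compute for bimatrix games. Their construction uses simultaneous moves, and builds on games for which finding any equilibrium is hard. Our games have a unique subgame perfect equilibrium that can be read off the tree.

The source of the difficulty is that the intermediate games of the procedure do not have perfect information. At parameter $z_0$, each player is with probability $z_0$ committed to the starting strategy, and the opponent does not know if this is so. These are reputation games in the sense of Kreps and Wilson (1982) and Milgrom and Roberts (1982). We show that the two reputations, as they change along a play, can carry out a computation. This also gives a result that refers to no particular algorithm. With one commitment type per player, finding an exact equilibrium of a perfect information game with a single chance move is PPAD-complete (Theorem 6.1).

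Section 2 expresses the points of the path by a recursion on the tree. Section 3 introduces the basic subgame and uses it to obtain long paths. In Section 4 we construct games whose path must respect a prescribed black and white picture. Section 5 applies this to the computed equilibrium. Section 6 treats a single value of $z_0$. Section 7 compares the results and techniques with earlier work.

## 2. The path on a tree with perfect information

Consider a two-person game tree with perfect information and $N$ nodes. Chance moves are used only in Section 6. The sequence form has payoff matrices $A,B$ and constraints $Ex=e$, $Fy=f$. The starting vector $(p,q)$ is a pair of completely mixed realization plans. The tracing algorithm computes triples $(x,y,z_0)$ with

$$
\begin{aligned}
&x \text{ maximizes } x^\top A(y+z_0q) &&\text{subject to } x\ge0,\ Ex=(1-z_0)e,\\
&y \text{ maximizes } (x+z_0p)^\top By &&\text{subject to } y\ge0,\ Fy=(1-z_0)f.
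\end{aligned}\tag{2.1}
$$

A *tracing path* is a continuous path of solutions to (2.1) that starts with $z_0=1$ and has $z_0>0$ until its endpoint, where $z_0=0$. The algorithm computes such a path, at most one line segment per pivoting step (von Stengel et al., 2002, Sections 3 and 6). Our lower bounds use nothing else about it.

For $z_0>0$, let $t=(1-z_0)/z_0$, so that $t$ runs from $0$ to $\infty$, not necessarily monotonically. For a node $v$, let $p_v,q_v$ be the components of $p,q$ for the sequences leading to $v$. The corresponding components of $x/z_0$ and $y/z_0$ are the players' *masses* at $v$. From now on, $x,y$ denote the masses at the node under discussion.

A *state* of a tree assigns to each node masses $x,y\ge0$ and *values* $u,w$ for players 1 and 2, as follows.

- At a leaf $v$ with payoffs $a,b$, we have $u=a(y+q_v)$ and $w=b(x+p_v)$.
- At a node of player 1, each child inherits $y$, and $x$ is divided among the children. The value $u$ is the maximum and $w$ the sum of the respective values of the children. Only children that attain the maximum get a positive part of $x$.
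- At a node of player 2, the same holds with the players interchanged.
- At a chance node, each child inherits both masses, and the values are expectations.

**Lemma 2.1:** *The solutions to (2.1) with $z_0>0$ correspond to the states where both masses at the root are $t$.*

**Proof:** The rules for the masses are the constraints in (2.1). Fix the masses of player 2, which determine all values $u$. For a node $v$, sum the products $xu$ over the leaves below $v$, weighted with their chance probabilities from $v$. By induction from the leaves, this sum is at most the product $xu$ at $v$. Equality holds if and only if player 1 gives mass only to maximizing children in that subtree. At the root, the sum is player 1's objective in (2.1) divided by $z_0^2$. The argument for player 2 is the same. ∎

We need leaves whose values change sign at a prescribed mass. A *shifted leaf* with parameters $a,b,\Theta,\Theta'$ is the following subtree with three leaves, where $M>|a|+|a\Theta|+|b|$. First, player 1 may exit with payoffs $(-M,-b\Theta')$. If he continues, player 2 may exit with payoffs $(-a\Theta,-M)$. If she continues, the payoffs are $(a,b)$.

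An exit is strictly worse for the mover than every payoff from continuing. It therefore gets no mass in any state, and is not used in backward induction. Hence the subtree has the values

$$
(u,w)=\bigl(a(y-\theta),\ b(x-\theta')\bigr),\qquad \theta=\Theta q'-q'',\quad \theta'=\Theta'p'-p'',\tag{2.2}
$$

where $p',q'$ are the starting realization probabilities of the two exits, and $p'',q''$ those of the last leaf. If $(p,q)$ is known, then $\theta,\theta'$ can be given any values.

In Sections 3 to 5 we only know that $(p,q)$ is *$\varepsilon$-mixed*, meaning that its behavior strategies give every choice probability at least $\varepsilon$. If the behavior at each node is drawn uniformly from its simplex, this holds with probability at least $1-N^2\varepsilon$. Let

$$K=\lceil 10N\varepsilon^{-N}\rceil .$$

Only the payoffs of our games, and not their trees, will depend on $K$. We have $K\ge10N$, and all $p_v,q_v$ are at least $3/K$.

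The symbol $\langle i\rangle$ stands for a number in $[2K^{i-1},K^i]$ that depends on the starting vector but not on the state. It may be a different number for each leaf and player. In (2.2), taking $\Theta=K^i$ with $i\ge1$ gives $u=a(y-\langle i\rangle)$, and taking $\Theta=0$ gives $u=a(y+\langle0\rangle)$. The same holds for $w$. We specify shifted leaves by their values in this notation.

## 3. Long paths

A *zigzag* with integer parameters $1\le l<r$ and scale $\Lambda>0$ is a node of player 1 with the three shifted leaves

$$
\bigl(\Lambda K^2(\langle1\rangle-y),\ x-\langle r\rangle\bigr),\quad
\bigl(\Lambda(\langle2\rangle-y),\ K^{r-l}(x+\langle0\rangle)\bigr),\quad
\bigl(0,\ -(x+\langle0\rangle)\bigr).
$$

Let $\eta$ be player 2's mass at the zigzag. Player 1's values of the first two leaves agree at some $\theta_1$ in $(0,K)$. Those of the last two agree at $\theta_2=\langle2\rangle$. His unique best choice is the first leaf for $\eta<\theta_1$, the second for $\theta_1<\eta<\theta_2$, and the third for $\eta>\theta_2$.

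For $\eta\le\theta_2$, define the *phase* $s$ as the piecewise linear function of $\eta$ that maps $0,\theta_1,\theta_2$ to $0,1,2$. Player 1's value $u$ of the zigzag fulfills

$$
0\le u\le\Lambda K^3,\qquad u\ge\Lambda\ \text{ if } s\le1,\qquad u=0\ \text{ if } s=2.\tag{3.1}
$$

If he divides his mass as $x=x_1+x_2+x_3$, then player 2's value is

$$
x_1+K^{r-l}x_2-x_3-D,\qquad D=\langle r\rangle-K^{r-l}\langle0\rangle+\langle0\rangle\in[K^{r-1},K^r].\tag{3.2}
$$

**Lemma 3.1:** *Let a zigzag be a child of a node of player 2 where her value is $w$ and player 1's mass is $x$.*

(a) *If $w\ge-x/2$, then $\eta\le\theta_2\le K^2$. Furthermore, $s>0$ implies $x\ge K^{l-1}/2$, and $0<s<1$ implies $x\ge K^{r-1}/2$.*

(b) *If $|w|\le x/2$, then in addition $s<2$ implies $x\le2K^r$, and $1<s<2$ implies $x\le2K^l$.*

**Proof:** The value (3.2) is at most $w$, and equal to $w$ if $\eta>0$. For $\eta>\theta_2$ it would be $-x-D<-x/2$, which is impossible. It is always at most $K^{r-l}x-D$, and it equals $x-D$ if $0<s<1$. Comparing these terms with $-x/2$ gives (a). The value is at least $x-D$ if $s<2$, and it equals $K^{r-l}x-D$ if $1<s<2$. Comparing these terms with $x/2$ gives (b). ∎

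So, as the phase rises from 0 to 2, the mass $x$ must go up to about $K^r$ and then down to about $K^l$. Nesting such movements multiplies the length of the path.

**Theorem 3.2:** *For every $n$ and $\varepsilon>0$ there is a game with perfect information, no chance moves, $9n+1$ leaves, and at most four moves per play, on which the tracing algorithm takes at least $3^n$ pivoting steps from every $\varepsilon$-mixed starting vector. The length of its payoffs is polynomial in $n$ and $\log(1/\varepsilon)$.*

**Proof:** At the root, player 2 chooses among a leaf with payoffs $(0,0)$ and $n$ zigzags. The $j$th zigzag has scale 1 and parameters $l_j=3j+2$ and $r_j=6n+5-3j$.

Her value at the root is nonnegative. If it were positive, the leaf would get no mass, so $t\le nK^2$ by Lemma 3.1(a). But (3.2) can be positive only if $t>K^{l_j-1}\ge K^4$. So her value is zero, and all of Lemma 3.1 applies with $x=t$.

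Let $I(i)=[K^{i-1}/2,2K^i]$. The intervals $I(l_1),\dots,I(l_n),I(r_n),\dots,I(r_1)$ are disjoint and in increasing order. A *$j$-crossing* is a piece of the path on which $t$ moves from below $I(l_j)$ to above $I(r_j)$, or the reverse.

On an upward $j$-crossing, the $j$th phase moves from 0 to 2. It takes the value $1/2$, where $t\in I(r_j)$, and later the value $3/2$, where $t\in I(l_j)$. These two points cut the crossing into three pieces, each of which is a $(j+1)$-crossing if $j<n$. Downward crossings are symmetric.

The path contains a 1-crossing. It therefore contains $3^n$ consecutive pieces on each of which $t$ moves from one side of $K^{3n+3}$ to the other. Since $t$ is monotonic on each line segment, there are at least $3^n$ segments. ∎

## 4. Games that display a picture

The path in Theorem 3.2 runs through all combinations of the phases $0,1,2$. We now treat the phases as Boolean variables and let them influence a further decision of player 2.

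A *picture* is an array of cells $(i,d)$ with columns $i=1,\dots,g$ and rows $d=1,\dots,h$, counted from the bottom, where $h\ge3$. Each cell is black or white. Column 1 is black. Column $g$ is black except for its bottom cell, which is white. There are designated *fold columns*

$$1<\lambda_1<\dots<\lambda_n<\rho_n<\dots<\rho_1<g.$$

Some cells carry one of the variables $v_1,\dots,v_n$. Such a cell and its two horizontal neighbors lie strictly between columns $\lambda_n$ and $\rho_n$, and its left neighbor carries no variable. A cell *shows* its own color, unless it carries a false variable, in which case it shows the color of its left neighbor.

Number the cells $k=1,\dots,m$ row by row from the bottom, and from left to right in each row. With $d$ denoting the row of cell $k$, let

$$
L=m+5,\quad e_k=Ld-k,\quad E_i=2m+Lh+7i,\quad R=E_g+3,\quad \gamma=K^{2-R}.
$$

The game for the picture starts with a choice of player 2 between *Out*, with payoffs $(0,0)$, and *In*. The choice *In* leads to the *main line*, a chain of nodes that each have one side branch. The main line ends at a *final node* of player 1 with two shifted leaves,

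$$
\textit{Accept}:\ \bigl(0,\ \gamma(x+\langle0\rangle)\bigr),\qquad
\textit{Fight}:\ \bigl(\langle L+1\rangle-y,\ \gamma(\langle R\rangle-x)\bigr).
$$

Going upward from the final node, the main line consists of blocks $j=0,\dots,n$. Let $a_j=K^{(2j+1)R}$. All zigzags of block $j$ have scale $\Lambda_j=K^{(2j+2)R}$. The block has the following nodes, also listed upward.

1. If $j\ge1$, there is a node of player 2 whose side branch is a zigzag with parameters $E_{\lambda_j},E_{\rho_j}$. Its phase is called $s_j$.
2. For $i=1,\dots,g$ in turn, there is a node of player 2 whose side branch is a zigzag with parameters $E_i-4,\,E_i-3$, called a *test* for column $i$. Above it, and below the next test, there is one node of player 1 for each cell $k$ of column $i$ that carries $v_j$ (for $j=0$, that carries no variable). Its side branch is *valve $k$*.

Valve $k$ is a node of player 2 with the two shifted leaves

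$$
\bigl(a_j(y-\langle e_k\rangle),\ \pm(x+\langle0\rangle)\bigr),\qquad
\bigl(-(y+\langle0\rangle),\ 3(x-\langle2k+2\rangle)\bigr),
$$

with the plus sign if cell $k$ is black and the minus sign if it is white. Let $\xi_k$ be player 1's mass at the valve. Player 2 strictly prefers the first leaf if $\xi_k<c_k$, and the second if $\xi_k>c_k$, for a *capacity* $c_k$ in $[K^{2k+1},2K^{2k+2}]$. The valve is *closed* if $\xi_k=0$ and *full* if $\xi_k=c_k$. Its *output* is $o_k=\pm(\xi_k+\langle0\rangle)$, her value of the first leaf.

Consider any state of this game with root masses $t\ge t_0=K^{E_1-2}$. Let $Y$ and $W$ be player 2's mass and value after *In*. Her choice at the root means that

$$
W>0\ \Rightarrow\ Y=t,\qquad W<0\ \Rightarrow\ Y=0.\tag{4.1}
$$

Her value at the final node is

$$
w_0=\gamma(x_{\rm Accept}-x_{\rm Fight})+D_0,\qquad 2K\le D_0\le K^2+1.\tag{4.2}
$$

With $T=K^{R-2}$, we thus have $m<w_0\le K^2+2$ whenever $t\le T$.

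**Lemma 4.1:** (a) *We have $\xi_k\le c_k$ for all $k$. Along the main line, player 1's mass is at least $t-3K^{2m+2}\ge t/2$. His value there is the sum of his values of the final node and of the zigzags below.*

(b) *Lemma 3.1(a) applies to all zigzags, player 2's mass along the main line is at least $Y-K^3$, and $W\ge w_0+\sum_ko_k$. If $Y>K^3$, then $W=w_0+\sum_ko_k$ and Lemma 3.1(b) applies to all zigzags.*

**Proof:** Player 1's value on the main line is nonnegative, by (3.1) and because he can choose *Accept*. If $\xi_k>c_k$, then player 2 takes the second leaf of the valve. This makes player 1's value of the valve negative, so that $\xi_k=0$, a contradiction. Hence $\sum_k\xi_k\le\sum_k|o_k|\le3K^{2m+2}$. Since $t\ge K^{2m+5}$, player 1 continues with positive mass at each of his nodes above the final one. This shows (a), and that player 2's value of valve $k$ is $o_k$.

At a node of the main line where player 1 has mass $x$, let $S$ be the sum of $w_0$ and the outputs below. Then $|S|\le\gamma x+4K^{2m+2}\le x/2$. Player 2's value at that node is at least $S$, because her nodes take maxima. So Lemma 3.1(a) applies, and the zigzags together take at most $NK^2\le K^3$ of her mass. If $Y>K^3$, she continues with positive mass everywhere, so her value equals $S$. ∎

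We measure $t$ in columns and $Y$ in rows. Let $\alpha(t)$ be a continuous nondecreasing function that equals $i<g$ exactly on $[K^{E_i-2},K^{E_i+1}]$, and equals $g$ exactly on $[K^{E_g-2},\infty)$. Let $\beta(Y)$ be the piecewise linear function with $\beta(0)=0$ and $\beta(K^{Ld})=d$ for $d=1,\dots,h$, constant from $K^{Lh}$ on. Note that $t_0>K^{Lh}$.

**Lemma 4.2:** *Let cell $k$ be in column $i$. Valve $k$ is closed in each of the following cases:*

- $Y\le\frac32K^{e_k-1}$;
- $\alpha\le i-1$;
- *the cell carries $v_j$, and $s_j\le1$ and $\alpha<g$.*

*The valve is full if $Y\ge\frac32K^{e_k}$, $\alpha\ge i$, and $s_j=2$ in case the cell carries $v_j$.*

**Proof:** Let the valve be in block $j$, and let $y\in[Y-K^3,Y]$ be player 2's mass there. Player 1's value of the valve is at most $a_j(y-\langle e_k\rangle)$. In the first case this is negative, so the valve is closed.

In the other two cases, $\alpha<g$ and thus $y\le t\le T$, so the value is less than $\Lambda_j$. By (3.1), it suffices to find a zigzag of phase at most 1 below the valve in block $j$. In the third case it is given. In the second case $t\le K^{E_i-6}$, so the test for column $i$ has phase 0 by Lemma 3.1(a).

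Now assume the conditions for a full valve. Since $e_k\ge5$, we have $Y>K^3$ and $y-\langle e_k\rangle\ge2$. Player 1's mass on the main line is at least $K^{E_i-2}/2$. By Lemma 3.1(b), the tests for columns $1,\dots,i$ have phase 2. So the zigzags below the valve in block $j$ contribute zero to his value of continuing. The lower blocks and the final node together contribute less than $a_j$. If $\xi_k<c_k$, the valve would be worth at least $2a_j-1\ge a_j$ to him. He would then not continue, contrary to Lemma 4.1(a). ∎

Two consequences are

$$
t\le T\ \Rightarrow\ Y>K^3,\qquad\qquad t=t_0\ \Rightarrow\ Y=t.\tag{4.3}
$$

Indeed, if $Y\le K^3$ then all valves are closed, and if $t=t_0$ then all white valves are closed. For $t\le T$, either case gives $W\ge w_0-m>0$, and thus $Y=t$.

For $t>T$ we set $s_j=2$ for all $j$. This is the actual phase if $Y>K^3$, and it agrees with the phase at $t=T$. So each $s_j$ remains a continuous function of the state. By (4.3) and Lemma 3.1, applied with $t/2\le x\le t$, the point $(\alpha,s_j)$ always lies on the polygon $Z_j$ with successive vertices

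$$(1,0),\ (\rho_j,0),\ (\rho_j,1),\ (\lambda_j,1),\ (\lambda_j,2),\ (g,2).$$

Let $C$ be the set of all $(\alpha,s_1,\dots,s_n)$ with $(\alpha,s_j)\in Z_j$ for every $j$. This set is an arc from $(1,0,\dots,0)$ to $(g,2,\dots,2)$. To see this, start with the interval $[1,g]$ and add the coordinates $s_1,s_2,\dots$ in turn. When $s_j$ is added, all earlier folds lie outside $[\lambda_j,\rho_j]$. Each passage of the arc over that interval is therefore replaced by three passages, joined at $\rho_j$ and at $\lambda_j$.

The rectangle $C\times[0,h]$ is the *board*. Each state with $t\ge t_0$ determines a point $(\alpha,s_1,\dots,s_n,\beta)$ of it. Call $v_j$ true if $s_j=2$, and false otherwise. A point of the board is *black* if $(\alpha,\beta)$ lies on the unit segment between two horizontally or vertically adjacent cells that both show black. *White* points are defined in the same way. If one of the two cells carries a variable, then $\lambda_n<\alpha<\rho_n$, so all phases $s_j$ are integers.

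**Lemma 4.3:** *No state determines a white point, or a black point with $\beta<h$.*

**Proof:** By (4.1), it suffices to show that $W>0$ at black points and $W<0$ at white points. At such points $\beta\ge1$, so $Y\ge K^L$ and $W=w_0+\sum_ko_k$. Let $k(i,d)$ be the number of the cell whose color is shown by $(i,d)$. By Lemma 4.2, the valves in a row $d'\ge2$ are closed if $\beta\le d'-1$.

We claim that some valve of the point's color is full, while all valves with a higher number and the opposite color are closed. Let the segment go from $(i,d)$ to the right or upward. By Lemma 4.2, valve $k(i,d)$ is full, and if one of the two cells carries a false variable, its valve is closed.

On a horizontal segment, the only higher valve that may fail to be closed is that of cell $(i+1,d)$. This requires that the cell shows its own color, so the claim holds.

On a vertical segment, let $k'=k(i,d+1)$. Any higher valve $k$ that is not closed lies in row $d+1$ and has $k\le k'$. If there is none with $k<k'$, the claim holds for $k(i,d)$. Otherwise $Y>\frac32K^{e_k-1}\ge\frac32K^{e_{k'}}$. Then valve $k'$ is full, and the claim holds for $k'$.

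Let $k$ be the valve given by the claim. Its output is at least $K^{2k+1}$ in absolute value. The absolute outputs of the lower valves, if any, sum to at most $3K^{2k}$, and those of the closed valves to at most $m$. Hence the sum of all outputs has the required sign and absolute value at least $K^3/2$. For $t\le T$ this outweighs $w_0$.

For $t>T$ we have $\alpha=g$. A white point then has $Y=K^L$, so player 1 chooses *Fight* and $w_0\le K^2+1$. A black point has $Y\ge K^{2L}$, so he chooses *Accept* and $w_0>0$. In both cases $W$ has the required sign. ∎

## 5. The computed equilibrium

By Lemma 4.3, curves of one color on the board are barriers for the path. We now design a picture whose barriers depend on the truth of a formula

$$\Phi=\exists v_1\forall v_2\cdots\exists v_{n-1}\forall v_n\ \varphi,$$

with $\varphi$ in conjunctive normal form. Deciding this is PSPACE-complete (Stockmeyer and Meyer, 1973).

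Write B and W for black and white cells. The literals $\neg v_j$ and $v_j$ are represented by the patterns

$$
\begin{matrix}\mathrm B&\mathrm W^*&\mathrm B\end{matrix}
\qquad\text{and}\qquad
\begin{matrix}\mathrm W&\mathrm B&\mathrm B\\ \mathrm W&\mathrm B^*&\mathrm W\\ \mathrm B&\mathrm B&\mathrm W\end{matrix}
$$

respectively, where the starred cell carries $v_j$. If the literal is true, black connects the left side of its pattern with the right side. If it is false, white connects the top with the bottom.

For each clause, stack the patterns of its literals with white rows above, between, and below them, so that all clauses have equal height. Place the clauses side by side, with a black column on either side of each. Call this array $Q_n$.

Let $\sigma_j$ be black for even $j$ and white for odd $j$. For $j=n,\dots,1$, with $\sigma=\sigma_j$ and $\tau$ the other color, add two rows and four columns to $Q_j$ to obtain

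$$
Q_{j-1}=\begin{matrix}\tau&\tau&\tau&\tau&\sigma\\ \sigma&\sigma&Q_j&\sigma&\sigma\\ \sigma&\tau&\tau&\tau&\tau\end{matrix}\ .
\qquad\text{The complete picture is}\qquad
\begin{matrix}\mathrm B&\mathrm W&\mathrm B\\ \mathrm B&Q_0&\mathrm B\\ \mathrm B&\mathrm W&\mathrm W\end{matrix}\ .
$$

Entries are repeated to match the height and width of the inner array. The fold columns $\lambda_j$ and $\rho_j$ are the two columns adjacent to $Q_j$.

Fix $s_1,\dots,s_j$ in $\{0,1,2\}$. The part of the board with these phases that lies over $Q_j$ is a rectangle, called a *copy* of $Q_j$. Its *winner* is black if the formula that remains after fixing $v_1,\dots,v_j$ accordingly is true, and white otherwise.

**Lemma 5.1:** *Each copy of $Q_j$ contains a curve in the color of its winner. The curve joins cells of the leftmost and rightmost column if the winner is $\sigma_j$, and cells of the top and bottom row otherwise.*

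**Proof:** Let $j=n$. If all clauses are true, black passes through a true literal of each, using the black columns in between. If some clause is false, white passes through all its literals.

Assume the assertion for $j$, and consider a copy of $Q_{j-1}$. Along $C$ it contains three copies of $Q_j$, for $s_j=0,1,2$, where the second is reflected. The first two are joined by column $\rho_j$, and the last two by column $\lambda_j$. Both truth values of $v_j$ occur. By the choice of $\sigma=\sigma_j$, the copy of $Q_{j-1}$ is won by $\sigma$ if and only if all three copies are.

If they are, join their three horizontal curves along the fold columns, which have color $\sigma$ in the rows of $Q_j$. Extend the result down the first column and up the last column of $Q_{j-1}$. This curve joins the bottom and top row, as required since $\sigma\ne\sigma_{j-1}$.

Otherwise one of the three copies has a vertical curve of color $\tau=\sigma_{j-1}$. Extend it along the top row to the left end of the copy of $Q_{j-1}$, and along the bottom row to its right end. The first extension never meets the last column of $Q_{j-1}$, and the second never meets its first column. So both have color $\tau$. ∎

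Call a game *strict* if backward induction has a unique optimal choice at every node.

**Theorem 5.2:** *Given $\Phi$ and a rational $\varepsilon$ in $(0,1/3]$, one can construct in polynomial time a strict game with perfect information and no chance moves that has the following property. For every $\varepsilon$-mixed starting vector, the equilibrium at the end of every tracing path yields the backward induction outcome with probability one if $\Phi$ is true, and with probability zero if $\Phi$ is false.*

*Consequently, for strict games of this kind, it is PSPACE-complete to decide if the tracing algorithm finds the backward induction outcome. This holds even for the starting vector where all choices at a node are equally likely.*

**Proof:** Take the game of Section 4 for the above picture. Its tree has polynomial size and does not depend on $\varepsilon$. The number $K$ has polynomial length and all exponents are polynomially bounded, so the payoffs have polynomial length.

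In backward induction, player 1 chooses *Accept*, with payoffs $(0,\gamma)$. In a valve, player 2 chooses the second leaf, which gives player 1 the payoff $-1$. In a zigzag, player 1 chooses the third leaf, which gives player 2 the payoff $-1$. So both players stay on the main line, and player 2 chooses *In*. All these preferences are strict.

Consider a tracing path from the last time that $t=t_0$ up to, but excluding, its endpoint. It determines a continuous curve on the board. By (4.3), this curve starts at the top left corner. It lies on the right edge whenever $t$ is large. We use the standard fact that two curves in a rectangle meet if their endpoints alternate along the boundary.

Suppose $\Phi$ is true. By Lemma 5.1, a black curve with $2\le\beta\le h-1$ joins the left and right edge of the board. By Lemma 4.3 the path avoids it, so it can meet the right edge only with $\beta>2$. For large $t$ we therefore have $Y\ge K^{2L}$, and player 1 chooses *Accept*. Then $W\ge\gamma t/2-3K^{2m+2}>0$, so $Y=t$. By Lemma 4.1, both masses at the backward induction leaf differ from $t$ by bounded amounts. Multiplied by $z_0=1/(1+t)$, they tend to one.

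Suppose $\Phi$ is false. By Lemma 5.1, a white curve runs from the top edge of the board to row 1, and continues along that row to the right edge. The path avoids it, so it can meet the right edge only with $\beta<1$. Hence $Y<K^L$ for all large $t$. Then $z_0Y$ tends to zero, and player 2 chooses *Out* in the final equilibrium.

The uniform starting vector is $1/3$-mixed, so the decision problem is PSPACE-hard. It is in PSPACE because the algorithm, with its lexicographic pivoting rule, needs to store only one tableau of polynomial size. ∎

Taking $\varepsilon=2^{-N}$, the same game works for all but an exponentially small fraction of the starting vectors. The remaining ones cannot be ignored altogether.

**Proposition 5.3:** *For every strict game without chance moves there is a $\delta>0$ with the following property. If a completely mixed starting vector gives each backward induction choice probability at least $1-\delta$, then the solutions to (2.1) with $z_0>0$ form one line segment, which leads to the backward induction outcome.*

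**Proof:** We show by induction from the leaves that, in every state, the backward induction choice is the unique maximizer at each node. Consider a node $v$ of player 1, say. By induction, his value at a child is $y+q_v>0$ times a weighted average of his payoffs. The backward induction leaf of that child has weight at least $(1-\delta)^N$ in this average. For small $\delta$, the assertion at $v$ follows from strictness. Hence all mass follows the backward induction choices, for every $t$. ∎

## 6. A single value of the parameter

One might hope to jump to a given $z_0$ without following the path. For $z_0=1$ and $z_0=0$, a solution to (2.1) is easily found. In between, (2.1) describes the equilibria of the reputation game of the Introduction. In that game, chance independently and privately commits the players to $p$ and $q$, each with probability $z_0$.

**Theorem 6.1:** *Fix a rational $z_0$ in $(0,1)$. For games with perfect information and one chance move, with the uniform starting vector, finding an exact solution to (2.1) is PPAD-complete.*

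Since the starting vector is now known, the thresholds in (2.2) can be set exactly. This permits an exact version of the valve.

**Lemma 6.2:** *Let $G$ be a subtree whose values $u_G,w_G$ fulfill $|u_G|\le U$ in all states with masses at most $T$. Given $c>0$ and $\kappa,\theta,\lambda$, let $M=|\kappa|+|\kappa\theta|+U+1$ and $\mu=|\lambda|+1$. Consider a node of player 1 whose children are $G$ and a node of player 2 with the shifted leaves*

$$\bigl(\kappa(y-\theta),\ \lambda x\bigr),\qquad\bigl(-My,\ \lambda x+\mu(x-c)\bigr).$$

*Suppose the node of player 1 has masses $c<x\le T$ and $1\le y\le T$, and gives mass $\xi$ to the side branch. Then $\xi\le c$, and the node has values $u_G$ and $w_G+\lambda\xi$. Moreover, $\xi=c$ if $\kappa(y-\theta)>u_G$, and $\xi=0$ if $\kappa(y-\theta)<u_G$.*

**Proof:** If $\xi>c$, player 2 takes the second leaf. The side branch is then worth $-\kappa\theta-My<u_G$ to player 1, a contradiction. So $\xi\le c<x$, which gives the stated values. Since $M\ge|\kappa|$, the side branch is worth at most $\kappa(y-\theta)$ to him, with equality if $\xi<c$. Its worth is at most $u_G$, with equality if $\xi>0$. This gives the last assertion. ∎

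The lemma also holds with the players interchanged.

**Proof of Theorem 6.1:** The reputation game is an extensive two-person game with perfect recall, of size linear in the given game. Finding an exact equilibrium of such a game is in PPAD (see Miltersen and Sørensen, 2010).

For hardness we use the following PPAD-complete problem (Chen and Deng, 2009). A Boolean circuit colors the grid $\{0,\dots,2^n-1\}^2$, where $n\ge2$, with colors $1,2,3$. The left column has color 1, the rest of the bottom row has color 2, and the rest of the boundary has color 3. The task is to find a unit square whose corners have all three colors.

Our game consists of chains of exact valves. Let $T$ be 2 plus the sum of all capacities, which will not depend on $T$. Assume for now that both root masses are $T$. By induction from the root, every valve then fulfills the mass conditions of Lemma 6.2.

*Instructions.* Along a chain, regard $\alpha=x-\tilde x$ and $\beta=y-\tilde y$ as two registers. Here $\tilde x,\tilde y$ are reference levels that we assign to each node. A valve with $|\kappa|>20U$ is full on one side of its threshold and closed on the other, provided the distance from the threshold is at least $1/20$. The sign of $\kappa$ selects the side.

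Such a valve, with $\lambda=0$, executes the instruction "if $\beta>\theta$, add $d$ to $\alpha$". For $d<0$, it has capacity $-d$ and is full when $\beta>\theta$. For $d>0$, it has capacity $d$ and is full when $\beta<\theta$, and $\tilde x$ is lowered by $d$. Valves of player 2 do the same with the registers interchanged.

*Stacks.* Let $P=2^{n+2}$. A register with content $r+PJ$, where $0\le r\le2^n$ and $J\ge0$ is an integer, stores the binary digits of $J$ as a stack. The most significant digit is on top. The stack height at each node is fixed in advance, and leading zeros are allowed.

The top three bits are determined by seven thresholds that are odd multiples of $P/2$. These are at distance at least $P/4\ge4$ from any such register content. So seven instructions and a change of reference level add any function of these bits to the other register. In particular, we can push the image of the three bits under any permutation of $\{0,1\}^3$ onto the other stack. We can then read this image and subtract the original bits. A single bit is moved in the same way.

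The two stacks thus form a tape, on which we can insert zeros and apply any permutation of $\{0,1\}^3$ to three adjacent bits. These permutations include swaps, negations, and Toffoli gates. Hence any Boolean circuit can be evaluated with polynomially many instructions.

*Evaluating a color.* Suppose that initially $\alpha,\beta\in[0,2^n]$, both at distance at least $1/20$ from the integers. For $k=n-1,\dots,0$, push the truth value of $\alpha>2^k$ onto the stack of $\beta$, and subtract $2^k$ from $\alpha$ if that bit is 1. Move these bits to the stack of $\alpha$, and then extract the digits of $\beta$ in the same way. Now evaluate the color of the grid point given by the integer parts of the initial contents.

Associate with the colors $1,2,3$ the vectors $(d_1,d_2)=(1,0),(0,1),(-1,-1)$. Place the two-bit numbers $1+d_1$ and $1+d_2$ on top of the stacks of $\alpha$ and $\beta$. Two valves of player 2 with capacity 1 read the first number. One has $\lambda=1$ and is full if $d_1=1$. The other has $\lambda=-1$ and is full if $d_1=-1$. Two valves of player 1 do the same for $d_2$. These four valves change each register by at most 2, which does not affect the comparisons.

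End the chain with payoffs $(0,0)$. By Lemma 6.2, its values are $(d_1,d_2)$. If the assumption on $\alpha,\beta$ fails, its values still lie in $[-1,1]^2$.

*The game.* Begin with one valve for each player, with $\kappa=\lambda=0$ and capacity $2^n-1$. After these, choose the reference levels so that $\alpha,\beta\in[0,2^n-1]$. Then chance selects $k\in\{0,\dots,8\}$ uniformly. Branch $k$ is the above chain, applied to $\alpha+(2k+1)/18$ and $\beta+(2k+1)/18$.

Let $u,w$ be the values at the chance node. By Lemma 6.2, $u>0$ implies $\alpha=2^n-1$, and $u<0$ implies $\alpha=0$. The same holds for $w$ and $\beta$.

In each coordinate, at most one of the nine samples is closer than $1/20$ to an integer. So at least seven samples have both coordinates at the required distance, and their branches evaluate corners of one unit square. Let $n_i$ of these have color $i$. Then $9u$ differs from $n_1-n_3$ by at most 2, and $9w$ differs from $n_2-n_3$ by at most 2.

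If $n_1-n_3>2$, then $u>0$, so all evaluated points are in the right column and $n_1=0$. If $n_3-n_1>2$, then $u<0$, so they are in the left column and $n_3=0$. Both are contradictions, so $|n_1-n_3|\le2$. The top and bottom row give $|n_2-n_3|\le2$ in the same way. If some $n_i$ were zero, then $n_1+n_2+n_3\le6$. Hence the square has all three colors.

Finally, the bounds $U$ are obtained from the leaves upward. Each is larger than the preceding ones by at most a factor of fixed polynomial length, so all payoffs have polynomial length. Multiplying all thresholds in (2.2) by $t/T$, where $t=(1-z_0)/z_0$, multiplies all masses and values by $t/T$. This gives the required root masses. ∎

## 7. Comparison with other results

For bimatrix games, Savani and von Stengel (2006) constructed exponentially long Lemke–Howson paths. Goldberg, Papadimitriou, and Savani (2013) proved the hardness results cited in the Introduction, and showed that a homotopy parameter can reverse direction exponentially often. They also asked about the complexity of the sequence form method. Theorems 3.2 and 5.2 show that these phenomena need neither hidden moves nor chance. In this respect they resemble the theorem of Fearnley and Savani (2015) for the simplex method, where the underlying problem is also easy. In Theorem 5.2, the quantity that is hard to predict is the first move of the game.

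Several ingredients of the proofs are known. The board is a version of Hex, whose connection with path following goes back to Gale (1979). The encoding of alternating quantifiers in a narrow maze follows the idea of Barrington, Lu, Miltersen, and Skyum (1998). Goldberg (2015) and Adler, Daskalakis, and Demaine (2016) proved PSPACE-hardness of planar path following when the coloring is given by a circuit. The new step in Sections 3 and 4 is to produce such a board by folding, within a game tree whose thresholds are known only up to large factors.

Section 6 uses the sampling technique of Daskalakis, Goldberg, and Papadimitriou (2009) and reversible gates (Toffoli, 1980). Storing many bits in a constant number of real variables follows Deligkas, Fearnley, and Savani (2020).

The results have the following limits. The payoffs span an exponential range, so there is no conflict with the short paths that von Stengel et al. (2002) observed for random payoffs. The games are not zero-sum. Theorem 6.1 concerns exact solutions and a known starting vector. Finally, all results concern tracing in the normal form. They do not apply to procedures that first solve the subgames, which reduce to backward induction on strict games.
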